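\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Erf}{Erf}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Ltr}{\mathcal L_{\tr}}
\newcommand{\Lgen}{\mathcal L_{\gen}}
\newcommand{\Str}{\Sigma_{\tr}}
\newcommand{\dt}{\Delta t_{\mathrm{grok}}}
\newcommand{\ns}{\nu_\star}
\newcommand{\norm}[1]{\|#1\|}

\title{\textbf{The Grokking Time of Linear Estimators\\ up to and at the Interpolation Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
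A linear student trained on a linear teacher fits its training set before it generalizes. For isotropic Gaussian inputs, Levi, Beck and Bar-Sinai derived an asymptotic formula for this delay, which diverges as the sample size $N$ approaches the dimension $d$. We prove a finite-sample law that holds for every input covariance, simultaneously for all small accuracy thresholds, and that needs only $N-d$ to be large. This condition cannot be weakened. When $N-d$ stays bounded the delay is random, and we find its limit distribution for every covariance. For $N=d+1$ it is always a Fr\'echet law. For isotropic inputs we also determine the delay when $d/N\to1$, $N-d\to\infty$ and the threshold vanishes at arbitrary rates, which shows where the original formula holds and how its divergence is cut off.
\end{abstract}

\section{Introduction}

A good fit to the training set says little about when a model will begin to predict well on new data. Power et al.~\cite{power} observed that the two events can be separated by a long period of training, and called this \emph{grokking}. Explanations include the scale of the initial weights~\cite{omnigrok} and a change of implicit bias during training~\cite{lyu}.

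Levi, Beck and Bar-Sinai~\cite{lbb} found such a delay in plain linear regression. For $N$ standard Gaussian inputs in dimension $d$, with $\lambda=d/N<1$ and learning rate $\eta_0$, they obtained
\begin{equation}\label{eq:lbb}
\dt\simeq\frac{\log\frac1{1-\sqrt\lambda}}{2\eta_0(1-\sqrt\lambda)^2}.
\end{equation}
Their calculation sends $d\to\infty$ at fixed $\lambda$, and afterwards sends the accuracy threshold $\epsilon$ to zero. Grokking is strongest as $\lambda\to1$, however, and this order of limits does not say how close to that point \eqref{eq:lbb} can be trusted. Correlated inputs were also left for future work.

We answer both questions, with complete proofs. Our contributions are as follows.
\begin{itemize}
\item We prove a finite-sample formula for the grokking time with Gaussian inputs of arbitrary covariance (Theorem~\ref{thm:main}). The constants are absolute. We assume no bound on the condition number, no limiting spectrum, no regularity of the spectral edge, and no gap between $\lambda$ and $1$.
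\item For bounded $N-d$ we find the limit distribution of the grokking time, again for arbitrary covariance (Theorem~\ref{thm:window}). It follows that, for $\lambda$ bounded below, the small-threshold delay is asymptotically deterministic if and only if $N-d\to\infty$ (Corollary~\ref{cor:iff}).
\item For isotropic inputs near interpolation we treat all vanishing thresholds (Theorem~\ref{thm:eps}). Formula \eqref{eq:lbb} is correct exactly when $\epsilon\le(1-\lambda)^{3-o(1)}$. The delay saturates at $4/(\pi\eta_0\epsilon^2)$ when $1-\lambda\ll\epsilon$.
\end{itemize}

\section{Related work}

\paragraph{Grokking}
The closest work is \cite{lbb}, whose model and definition of the grokking time we use. Qchohi and Rossi~\cite{qr} carry out a similar Marchenko--Pastur edge calculation in a Bayesian linear model. Xu, Vardi and Safran~\cite{xvs} prove lower bounds on the delay in overparameterized ridge regression, and Kim~\cite{kim} computes the relaxation rates with momentum. In those two papers the slow motion is weight decay in the null space of the data. Here there is neither weight decay nor a null space. Gning and Dohmatob~\cite{gd} obtain hitting times in a bilinear model with isotropic nuisance features, including the regime $d/N\to1$, $N-d\to\infty$. Their slow time scale comes from a weak signal, while ours comes from the smallest sample eigenvalues.

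\paragraph{Linear Estimators in High Dimensions}
For $N$ proportional to $d$, halting times of gradient methods at fixed tolerance concentrate~\cite{paquette}. In that regime the spectral edges of a sample covariance matrix were characterized by Silverstein and Choi~\cite{sc}. The population variance along a sample eigenvector was computed by Ledoit and P\'ech\'e~\cite{lp}, and versions for individual eigenvectors hold under regularity assumptions~\cite{linpan,dly}. The two constants in our formula are the finite-size versions of these classical quantities. What we have to prove is that they are accurate in \emph{relative} terms, for every covariance, however slowly $N-d$ grows.

Our main tool is Haff's integration by parts for Wishart matrices~\cite{haff}, which von Rosen~\cite{vonrosen} used for recursions between inverse moments. Collins and Matsumoto~\cite{cm} extract uniform bounds from related recursions for Weingarten functions. For bounded $N-d$ we use the hard-edge limit of Ram\'irez and Rider~\cite{rr}. The smallest eigenvalue of correlated Wishart matrices is studied in~\cite{wg,haggblom}, and the infinite random matrices in our limit law are of the type considered by Olshanski and Vershik~\cite{ov}.

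\section{Training dynamics in a linear teacher-student setup}

Let $x_1,\dots,x_N\sim\mathcal N(0,\Sigma)$ be independent vectors in $\mathbb R^d$, with $N\ge d$. The covariance $\Sigma$ has eigenvalues $0<\sigma_1\le\dots\le\sigma_d$. We write
\[
\lambda=d/N,\qquad k=N-d,\qquad \Str=\frac1N\sum_{i=1}^Nx_ix_i^T,
\]
and call $k$ the \emph{sample excess}. The eigenvalues of $\Str$ are $\nu_1\le\dots\le\nu_d$.

The teacher $T$ and the initial student $S_0$ are $\mathcal N(0,I/(2d))$ vectors, independent of each other and of the data. Under gradient flow on the mean squared error, the difference $D=S-T$ and the two losses are
\[
D(t)=e^{-2\eta_0\Str t}D_0,\qquad \Ltr=D^T\Str D,\qquad \Lgen=D^T\Sigma D,
\]
where $D_0\sim\mathcal N(0,I/d)$.

As in \cite{omnigrok,lbb}, an input $x$ counts as correctly predicted if $(D^Tx)^2\le\epsilon$. Let $\mathcal A_\tr$ be the fraction of correct training inputs and $\mathcal A_\gen$ the probability that a fresh input is correct. Let $t^*_\tr$ and $t^*_\gen$ be the first times at which these accuracies reach $\Erf(\sqrt2)\approx95\%$. The grokking time is
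\[
\dt=t^*_\gen-t^*_\tr .
\]
Since a fresh input is Gaussian, $t^*_\gen$ is the first time at which $\Lgen\le\epsilon/4$. The training inputs are not independent of $D(t)$, so the corresponding fact for $t^*_\tr$ is only approximate. It is proved in Lemma~\ref{lem:acc}.

\subsection{Warmup: isotropic inputs}

Suppose that at late times $\Ltr$ decays like $e^{-4\eta_0\nu t}$ and $\Lgen/\Ltr$ stays near a constant $\rho^2$. The two losses then cross a given level a time $\log\rho/(2\eta_0\nu)$ apart. For $\Sigma=I$, a mode with eigenvalue $\nu$ has $\rho^2=1/\nu$, and the Marchenko--Pastur edge $\nu=(1-\sqrt\lambda)^2$ gives \eqref{eq:lbb}.

For general $\Sigma$ the two losses are not diagonal in a common basis, and $\Lgen$ need not be monotone. Moreover, when $k\ll\sqrt N$ the usual additive concentration bounds for singular values exceed the singular value being estimated. The next theorem shows that the two-constant description nevertheless holds.

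\subsection{Grokking time}

For $N>d$ define
\begin{equation}\label{eq:def}
\ns=\max_{0<u<\sigma_1}u\Big(1-\frac1N\sum_{j=1}^d\frac{\sigma_j}{\sigma_j-u}\Big),
\qquad
\Delta_\star=\frac{\log(\kappa/\ns)}{2\eta_0\ns},
\end{equation}
where $\kappa$ is the unique maximizer. Lemma~\ref{lem:var} shows that
\begin{equation}\label{eq:range}
\frac1{1-\lambda}<\frac\kappa\ns\le\frac1{1-\sqrt\lambda},
\end{equation}
with equality only if $\Sigma$ is a multiple of $I$. For $\Sigma=I$ we have $\kappa=1-\sqrt\lambda$ and $\ns=\kappa^2$, so $\Delta_\star$ is the right side of \eqref{eq:lbb}. Finally, let
\[
n_\delta=\min\big\{k,\ \#\{j:\sigma_j\le e^\delta\sigma_1\}\big\}\ge1 .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C,\delta_0>0$ with the following property. Let $N>d$, let $\Sigma$ be any positive definite matrix, and let $k^{-1/4}\le\delta\le\delta_0$. With probability at least $1-C\delta$,
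\begin{equation}\label{eq:main}
\Big|\frac{\dt}{\Delta_\star}-1\Big|\le\frac{C\delta^{1/4}}\lambda
\qquad\text{simultaneously for all}\quad
0<\epsilon\le\epsilon_\delta:=\frac{\ns k}d\Big(\frac{\delta n_\delta}k\Big)^{C/\delta}.
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:mom}--\ref{app:main}. For $\Sigma=I$ and fixed $\lambda$ and $\delta$, the number $\epsilon_\delta$ does not depend on $d$. The theorem therefore proves \eqref{eq:lbb} in the order of limits used in \cite{lbb}, and also along every joint limit $d\to\infty$, $\epsilon\to0$.

\subsection{Interpretation and intuition}

The theorem rests on three properties of the training set.

\begin{proposition}\label{prop:spec}
Under the assumptions of Theorem~\ref{thm:main}, the following hold with probability at least $1-C\delta$.
\begin{enumerate}
\item[(a)] $\nu_1\ge e^{-\delta}\ns$ and $\sum_j\ns/\nu_j\le k$.
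\item[(b)] At least $k(\delta n_\delta/k)^C$ of the $\nu_j$ are at most $e^{3\delta}\ns$. In particular, $\nu_1\le e^{3\delta}\ns$.
\item[(c)] For every $D\ne0$,
\[
\Big|\frac{\ns^2}{\kappa^2}\frac{D^T\Sigma D}{D^T\Str D}-1\Big|
\le C\delta^{1/4}+C\delta^{-3/4}\Big|1-\frac{\ns\norm D^2}{D^T\Str D}\Big| .
\]
\end{enumerate}
\end{proposition}

Parts (a) and (b) identify $\ns$ as the slowest rate. Part (c) says that \emph{every} vector whose Rayleigh quotient is close to $\ns$ has nearly the same loss ratio $(\kappa/\ns)^2$. This includes all superpositions of slow modes, which is why a single event covers all small thresholds.

By \eqref{eq:range}, isotropic inputs maximize the loss ratio. Correlations can even shorten the delay while slowing down training. Take $\Sigma=\diag(\sigma,1,\dots,1)$ with fixed $\lambda$ and $\sigma<1-\sqrt\lambda$. As $d\to\infty$, \eqref{eq:def} gives $\kappa\to\sigma$ and $\ns\to\sigma(1-\lambda/(1-\sigma))$. For $\lambda=0.01$ and $\sigma=1/2$ we get $\eta_0\Delta_\star\approx0.021$, against $0.065$ for $\Sigma=I$. In particular, the small-threshold delay is not a function of the limiting spectrum of $\Sigma$.

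\section{The interpolation threshold}

\subsection{The effect of the sample excess}

We now fix $k\ge0$ and let $d\to\infty$. Let $w_1\le\dots\le w_d$ be the eigenvalues of $Z^TZ$, where $Z$ is an $N\times d$ standard Gaussian matrix. By \cite[Theorem 1]{rr}, there are random variables $0<\Lambda_1<\Lambda_2<\cdots$, whose law depends only on $k$, such that
\begin{equation}\label{eq:rr}
(dw_1,\dots,dw_m)\Rightarrow(\Lambda_1,\dots,\Lambda_m)\qquad\text{for every fixed }m .
\end{equation}
Put $b=\Tr\Sigma^{-1}$. The numbers $1/(b\sigma_i)$ are nonincreasing in $i$ and sum to one. After passing to a subsequence we may therefore assume that
\begin{equation}\label{eq:alpha}
\frac1{b\sigma_i}\to\alpha_i\quad\text{for each }i\ge1,\qquad\text{and we set }\ \alpha_0=1-\sum_{i\ge1}\alpha_i\ge0 .
\end{equation}
Let $g_{ij}$ be independent standard normal variables, independent of $\Lambda$. Define $m\times m$ matrices $K^{(m)}$ and a random variable $\Xi_{k,\alpha}$ by
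\[
K^{(m)}_{jl}=\frac{\alpha_0\mathbf 1_{j=l}+\sum_{i\ge1}\alpha_ig_{ij}g_{il}}{\sqrt{\Lambda_j\Lambda_l}},
\qquad
\Xi_{k,\alpha}=\sup_m\norm{K^{(m)}} .
\]

\begin{theorem}\label{thm:window}
Fix $k\ge0$, let $d\to\infty$, and assume \eqref{eq:alpha} and $\epsilon N^2b\to0$. Then
\[
\frac{2\eta_0\,\dt}{(\Tr\Sigma^{-1})\,N\log N}\ \Rightarrow\ \Xi_{k,\alpha}.
\]
The limit is almost surely positive and finite, and has unbounded support. For $k=1$ it does not depend on $\alpha$, and $\Prob(\Xi_{1,\alpha}\le x)=e^{-1/(2x)}$.
\end{theorem}

If no single direction carries a positive share of $\Tr\Sigma^{-1}$, as for isotropic inputs, then $\alpha_0=1$ and the limit is $1/\Lambda_1$. The proof is in Appendix~\ref{app:window}. Together, the two theorems locate the boundary of the deterministic regime.

\begin{corollary}\label{cor:iff}
Let $d\to\infty$ with $N>d$ and $\inf\lambda>0$, and let the covariances be arbitrary.
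\begin{enumerate}
\item[(i)] If $k\to\infty$, then $\dt/\Delta_\star\to1$ in probability whenever $\log\frac{\ns}{d\epsilon}\big/\log k\to\infty$. If in addition $\liminf n_\delta/k>0$ for every fixed $\delta>0$, then $\epsilon=o(\ns k/d)$ suffices.
\item[(ii)] If $k\not\to\infty$ and $\epsilon N^2b\to0$, there is no deterministic sequence $a_d$ with $\dt/a_d\to1$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), for each fixed $\delta\le\delta_0$ we eventually have $k^{-1/4}\le\delta$ and $\epsilon\le\epsilon_\delta$. Apply Theorem~\ref{thm:main} and let $\delta\to0$. In (ii), pass to a subsequence on which $k$ is constant and \eqref{eq:alpha} holds. The limit in Theorem~\ref{thm:window} is positive, finite and not constant.
\end{proof}

\subsection{The effect of the accuracy threshold}

In the model of \cite{lbb} we can also remove the requirement that $\epsilon$ be small compared with a power of $1-\lambda$. Let
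\[
\psi(\tau)=\frac1\pi\int_1^\infty e^{-\tau x}\frac{\sqrt{x-1}}x\,dx,\qquad\tau>0 .
\]
This profile is the $\lambda\to1$ form of the late-time approximation to $\Lgen$ in \cite[Appendix B]{lbb}. It is strictly decreasing, with $\psi(\tau)\sim(\pi\tau)^{-1/2}$ as $\tau\to0$ and $\log\psi(\tau)\sim-\tau$ as $\tau\to\infty$.

\begin{theorem}\label{thm:eps}
Let $\Sigma=I$, so that $\kappa=1-\sqrt\lambda$. Let $\lambda\to1$, $k\to\infty$ and $\epsilon\to0$ at arbitrary rates. Then
\[
\dt=\frac{1+o_{\Prob}(1)}{4\eta_0\kappa^2}\,\min\Big\{2\log\frac1\kappa,\ \psi^{-1}\Big(\frac\epsilon{4\kappa}\Big)\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:eps}. In particular,
\[
\eta_0\dt\sim
\begin{cases}
\log(1/\kappa)/(2\kappa^2),&\epsilon\le\kappa^3,\\
\log(\kappa/\epsilon)/(4\kappa^2),&\kappa^3\le\epsilon\ll\kappa,\\
4/(\pi\epsilon^2),&\kappa\ll\epsilon .
\end{cases}
\]
Thus, in this regime, \eqref{eq:lbb} is asymptotically correct if and only if $\liminf\log\epsilon/\log\kappa\ge3$.

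\section{Discussion}

The quantity that decides whether the small-threshold grokking time is predictable is the number $N-d$ of spare samples. When it is large, two numbers computed from the population spectrum give the delay, however ill-conditioned the inputs are. When it is bounded, the delay depends on a few random eigenvalues and does not concentrate.

Our results concern Gaussian inputs, a scalar output and gradient flow without weight decay. We have not optimized the exponents in Theorem~\ref{thm:main}, and for anisotropic inputs we treat only small thresholds. Proposition~\ref{prop:spec}(c) does not involve the dynamics, so it may also be useful for other optimizers whose error ends up in the slowest modes.

\appendix

\section{Moments of the inverse Gram matrix}\label{app:mom}

Throughout, $c$ and $C$ are positive absolute constants, $\delta_0$ is sufficiently small, and $\preceq$ is the semidefinite order. We write $W=Z^TZ$, with $Z$ an $N\times d$ standard Gaussian matrix, so that $\Str=\Sigma^{1/2}W\Sigma^{1/2}/N$. We work in a basis in which $\Sigma$ is diagonal.

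\subsection{The variational problem}

For $k>0$ and a positive definite diagonal matrix $A$, define on $[0,1/\norm A)$
\[
h(x)=\Tr\big[xA(I-xA)^{-1}\big],\qquad \phi(x)=x\big(k-h(x)\big),\qquad \omega(A,k)=\max\phi .
\]
We have $\phi(x)=kx-\sum_{j\ge2}\Tr(A^{j-1})x^j$. So $\phi$ is strictly concave and has a unique interior maximizer $x_\star$. The value $\omega$ is nonincreasing in $A$, and
\[
\omega(aA,k)=\omega(A,k)/a,\qquad \omega(I,k)=(\sqrt N-\sqrt d)^2\ge k^2/(4N).
\]
The substitution $x=u/(N\ns)$ in \eqref{eq:def} shows that
\begin{equation}\label{eq:A}
A=N\ns\Sigma^{-1}\quad\text{has}\quad\omega(A,k)=1\quad\text{and}\quad 1/x_\star=N\ns/\kappa .
\end{equation}

\begin{lemma}\label{lem:var}
Suppose $\omega(A,k)=1$ and put $\mu=1/x_\star=k-h(x_\star)$. Let $0\le\gamma<1$.
\begin{enumerate}
\item[(i)] $k/2\le N(1-\sqrt\lambda)\le\mu<k$. The middle inequality is strict unless $A$ is a multiple of $I$.
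\item[(ii)] $1-\phi((1-\gamma)x_\star)\ge\gamma^2/2$.
\item[(iii)] If the top eigenvalue of $A$ has multiplicity at least $n$, with $1\le n\le k$, then $\phi'((1-\gamma)x_\star)\le4k\gamma\sqrt{k/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j=x_\star A_{jj}/(1-x_\star A_{jj})$. The equation $\phi'(x_\star)=0$ reads $\sum_j(2\xi_j+\xi_j^2)=k$, that is, $\sum_j(1+\xi_j)^2=N$. Since $\mu=N-\sum_j(1+\xi_j)$, part (i) follows from Cauchy--Schwarz.

The function $k-\phi'$ is a power series with nonnegative coefficients and no constant term, and it equals $k$ at $x_\star$. Hence $\phi'((1-\gamma)x_\star)\ge k\gamma$. Integrating and using $kx_\star\ge1$ gives (ii).

For (iii), note that $\max_j\xi_j\le\sqrt{k/n}$. The function $-\phi''$ is increasing, and
\[
-x_\star\phi''(x_\star)=2\sum_j\xi_j(1+\xi_j)^2\le2k\big(1+\max_j\xi_j\big)\le4k\sqrt{k/n}.\qedhere
\]
\end{proof}

Define diagonal matrices $F_p=F_p(k)$, with traces $f_p=f_p(k)$, by
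\begin{equation}\label{eq:rec}
F_0=I,\qquad kF_{p+1}=AF_p+\sum_{a=1}^pf_aF_{p+1-a}.
\end{equation}
The entries of $F_p$ are homogeneous polynomials of degree $p$ in the entries of $A$, with nonnegative coefficients. Induction gives
\begin{equation}\label{eq:kk}
F_p(k')\preceq(k/k')^{2p-1}F_p(k)\qquad(p\ge1,\ 0<k'\le k).
\end{equation}
For $0\le x<x_\star$ and $z=\phi(x)$, the matrix $F=xA(I-xA)^{-1}$ satisfies $kF=zA(I+F)+(\Tr F)F$. Its Taylor series in $z$ is therefore $\sum_{p\ge1}F_pz^p$. It is analytic at every point of $[0,\omega)$, because $\phi'>0$ on $[0,x_\star)$. Pringsheim's theorem and monotone convergence give
\begin{equation}\label{eq:gen}
g(z):=\sum_{p\ge1}f_pz^p=h(x)\le k/2\qquad\text{for }z=\phi(x),\ 0\le x\le x_\star .
\end{equation}

\subsection{Two-sided moment bounds}

Put $Y=A^{1/2}W^{-1}A^{1/2}$ and $s_p=\Tr Y^p$. The next lemma is the reason our errors depend on $k$ alone.

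\begin{lemma}\label{lem:sand}
Let $q$ be an integer with $2q<k$. For $p\ge0$ and $b_1,\dots,b_r\ge1$ with $p+\sum_ib_i\le q$,
\[
F_p(k)\prod_if_{b_i}(k)\ \preceq\ \E\Big[Y^p\prod_is_{b_i}\Big]\ \preceq\ F_p(k-2q)\prod_if_{b_i}(k-2q).
\]
\end{lemma}

\begin{proof}
The matrix $M=Y^{-1}$ has density proportional to $(\det M)^{(k-1)/2}e^{-\Tr(AM)/2}$ on the positive cone. Let $\partial_{ij}$ be the derivative with respect to $M$ in the direction $e_ie_j^T+e_je_i^T$. For a polynomial $P$ in the entries of $Y$ of degree at most $q-1$, integration by parts gives
\[
(k-1)\E[Y_{ij}P]=A_{ij}\E P-\E\,\partial_{ij}P .
\]
There is no boundary term. Indeed, since $q\le(k-1)/2$, the product of $P$ and the density vanishes on the boundary of the cone and has a locally bounded gradient.

Let $\Pi=\prod_is_{b_i}$, and suppose now that $p+1+\sum_ib_i\le q$. Take $P=(Y^p)_{jl}\Pi$ and sum over $j$, using
\[
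-\sum_j\partial_{ij}(Y^p)_{jl}=\Big(pY^{p+1}+\sum_{a=1}^ps_aY^{p+1-a}\Big)_{il},
\qquad -\partial_{ij}s_a=2a(Y^{a+1})_{ij}.
\]
The result is
\[
(k-1-p)\,\E[Y^{p+1}\Pi]=B+2\sum_ib_i\,\E\big[Y^{p+1+b_i}\Pi/s_{b_i}\big],
\]
where
\[
B=A\,\E[Y^p\Pi]+\sum_{a=1}^p\E[Y^{p+1-a}s_a\Pi].
\]
Pointwise we have $0\preceq Y^{p+1+b_i}\preceq s_{b_i}Y^{p+1}$. Therefore
\[
B/k\preceq\E[Y^{p+1}\Pi]\preceq B/(k-2q).
\]
All these expectations are diagonal, by invariance under sign changes of the coordinates.

Now compare with \eqref{eq:rec}, by induction on the total degree and then on the positive exponent of $Y$. The first term of $B$ has smaller total degree. The others have the same total degree and exponent between $1$ and $p$. At each total degree, the case of exponent zero follows by taking the trace of a case with positive exponent.
\end{proof}

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(i)] If $\delta\le\delta_0$ and $k\ge\delta^{-4}/2$, then $W\succeq e^{-\delta}\omega(A,k)A$ with probability at least $1-C\delta^2$.
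\item[(ii)] If $32p^2\le k$, then $\E(s_p/f_p-1)^2\le64p^2/k$. For every $p\ge1$, $\E(f_p-s_p)_+\le8pf_p/\sqrt k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $q=\lfloor\delta k/16\rfloor$. Lemma~\ref{lem:sand}, \eqref{eq:kk} and \eqref{eq:gen} give $\E s_q\le e^{8q^2/k}\omega^{-q}k/2$. By Markov's inequality,
\[
\Prob\big(\norm Y>e^\delta/\omega\big)\le(k/2)e^{-\delta q/2}\le ke^{-\delta^2k/32}.
\]
Since $\delta^2k\ge\sqrt{k/2}$, this is at most $Ck^{-1/2}\le C\delta^2$, which proves (i).

If $32p^2\le k$, the same bounds give $\E s_p\ge f_p$ and $\E s_p^2\le e^{32p^2/k}f_p^2$. This proves both claims of (ii) in that range. Outside it, $8p/\sqrt k>1$ and the last claim is trivial.
\end{proof}

\begin{lemma}\label{lem:coef}
Suppose $\omega(A,k)=1$ and at least $n$ eigenvalues of $A$ are at least $e^{-\delta}\norm A$, with $1\le n\le k$. Then $f_p\ge c\,e^{-\delta p}n^2/(kp^3)$ for all $p\ge1$.
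\end{lemma}

\begin{proof}
We first show that $(f_p)_{p\ge1}$ is nonincreasing. Replacing $(A,k)$ by $(mA\otimes I_m,mk)$ replaces $F_p$ by $F_p\otimes I_m$. By Lemma~\ref{lem:sand} and \eqref{eq:kk}, $f_p$ is the limit of $\E s_p/m$ in the enlarged model as $m\to\infty$. So $(f_p)$ is log-convex, by Cauchy--Schwarz. It is bounded by \eqref{eq:gen}, and hence nonincreasing.

Suppose first that the top eigenvalue has multiplicity at least $n$. Take
\[
\gamma=\frac{\sqrt{n/k}}{32p},\qquad x=(1-\gamma)x_\star,\qquad z=\phi(x).
\]
Lemma~\ref{lem:var} gives $\phi'(x)\le k/(8p)$ and $k-h(x)\ge k/2$. Since $xh'=k-h-\phi'$,
\[
zg'(z)=\frac{(k-h(x))\,(k-h(x)-\phi'(x))}{\phi'(x)}\ge kp .
\]
On the other hand, monotonicity, \eqref{eq:gen} and Lemma~\ref{lem:var}(ii) give
\[
zg'(z)=\sum_jjf_jz^j\le\frac{kp}2+\frac{f_p}{(1-z)^2}\le\frac{kp}2+\frac{4f_p}{\gamma^4}.
\]
Hence $f_p\ge kp\gamma^4/8=cn^2/(kp^3)$.

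In general, cap the eigenvalues of $A$ at $e^{-\delta}\norm A$. The resulting matrix satisfies $e^{-\delta}A\preceq\tilde A\preceq A$, so $\tilde\omega=\omega(\tilde A,k)\le e^\delta$. Apply the first case to $\tilde\omega\tilde A$, and use that $f_p$ is homogeneous of degree $p$ and monotone in $A$.
\end{proof}

\section{Derivation of the spectral estimates}\label{app:spec}

We prove Proposition~\ref{prop:spec}. Take $A$ as in \eqref{eq:A}. Then $\mu=N\ns/\kappa\in[k/2,k]$, and $Y=\ns\Str^{-1}$ has eigenvalues $y_j=\ns/\nu_j$. Recall that $k\ge\delta^{-4}$, and put
\[
H=\log\frac k{\delta n_\delta},\qquad\text{so that}\qquad\log\frac1\delta\le H\le2\log k .
\]
We discard a bounded number of events, each of probability at most $C\delta$.

\subsection{Parts (a) and (b)}

Lemma~\ref{lem:conc} gives $\norm Y\le e^\delta$ and $s_1\le2f_1\le k$. This is (a).

Take $p=\lceil9H/\delta\rceil$. Then $p^2/k\le C\log^2k/(\delta^2k)\le C\delta$, so we may assume $s_p\ge f_p/2$. We have $(n_\delta/k)^2p^{-3}\ge ce^{-8H}$ and $e^{-\delta p}\le e^{-9H}$. For $\delta_0$ small, Lemma~\ref{lem:coef} therefore yields $s_p\ge4ke^{-2\delta p}$.

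The eigenvalues $y_j<e^{-3\delta}$ contribute at most $s_1e^{-3\delta(p-1)}\le2ke^{-2\delta p}$ to $s_p$. Each other eigenvalue contributes at most $e^{\delta p}$. So there are at least $2ke^{-3\delta p}\ge ke^{-CH}$ others, which is (b).

\subsection{The upper bound on the loss ratio}

Put $\theta=\delta^{3/4}$. Given $D\neq0$, let $v=\Sigma^{1/2}D$, scaled so that $v^TWv=1$. The two quantities in (c) are
\[
a:=v^TAv=\frac{\ns\norm D^2}{D^T\Str D},\qquad
\rho:=\frac{\mu^2\norm v^2}N=\frac{\ns^2}{\kappa^2}\frac{D^T\Sigma D}{D^T\Str D}.
\]
Let $u=\theta\mu^2/N$. The identity $\mu=k-h(x_\star)$ is equivalent to $1+\Tr(\mu I-A)^{-1}=N/\mu$. Evaluating the variational problem for $A+uI$ at $x=1/(\mu+u)$ gives
\[
\omega(A+uI,k)\ge\frac N{\mu+u}-\Tr(\mu I-A)^{-1}=1-\frac{uN}{\mu(\mu+u)}\ge1-\theta .
\]
By Lemma~\ref{lem:conc}(i) we may assume $W\succeq e^{-\delta}(1-\theta)(A+uI)$. Thus $1\ge e^{-\delta}(1-\theta)(a+\theta\rho)$ for all $D$, and
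\begin{equation}\label{eq:up}
\rho\le1+C\delta^{1/4}+|1-a|/\theta .
\end{equation}

The opposite bound would need $u<0$. Then $A+uI$ may be indefinite, and Lemma~\ref{lem:sand} does not apply. We instead add samples and bound how far they can lift the smallest eigenvalue. This requires one resolvent estimate.

\subsection{A resolvent estimate}

Let $z=1-\sqrt\delta$, $R_0=(W-zA)^{-1}$ and $\varrho=16N/(\sqrt\delta\,k^2)$. We claim that, with probability at least $1-C\delta$,
\begin{equation}\label{eq:res}
0\prec R_0\preceq\varrho I,\qquad 1+\Tr R_0\ge(1-C\delta^{1/4})N/\mu .
\end{equation}

Let $\zeta^T$ be the last row of $Z$, let $W_-=W-\zeta\zeta^T$, and let $R_-=(W_--zA)^{-1}$. We have $\omega(A,k-1)\ge1-1/\mu$. Lemma~\ref{lem:conc}(i), applied to $A$ and to $I$, gives
\[
W_-\succeq(1-2\delta)A,\qquad W_-\succeq\frac{k^2}{8N}I .
\]
Hence $W_--zA\succeq\frac12\sqrt\delta\,W_-$, so $0\prec R_0\preceq R_-\preceq\varrho I$. Also $1-zy_j\ge\frac12\sqrt\delta$ for all $j$.

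The $N\times N$ matrix $Q=I-ZR_0Z^T$ has the eigenvalue $1$ with multiplicity $k$, and the eigenvalues $-zy_j/(1-zy_j)$. Therefore
\[
\Tr Q=k-\sum_{p\ge1}z^ps_p,\qquad \Tr Q^2\le k+4s_1/\delta\le5k/\delta .
\]
Given $W$, the law of $Q$ is invariant under orthogonal conjugation. So $NQ_{NN}$ has conditional mean $\Tr Q$ and conditional variance at most $2\Tr Q^2$. By Chebyshev's inequality we may assume
\[
NQ_{NN}\le\Tr Q+\sqrt{10k}/\delta\le\Tr Q+Ck\delta .
\]
By Lemma~\ref{lem:conc}(ii), \eqref{eq:gen} and $pz^p\le\delta^{-1/2}$, we have $\E\sum_pz^p(f_p-s_p)_+\le4\sqrt{k/\delta}$. By Markov's inequality we may assume $\Tr Q\le k-g(z)+Ck\sqrt\delta$.

Write $z=\phi((1-\gamma)x_\star)$ with $\gamma\in(0,1)$. Lemma~\ref{lem:var}(ii) gives $\gamma\le\sqrt2\,\delta^{1/4}$, and $k-g(z)=z\mu/(1-\gamma)$. Combining these bounds with the Sherman--Morrison formula,
\[
1+\zeta^TR_-\zeta=1/Q_{NN}\ge(1-C\delta^{1/4})N/\mu .
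\]
Given $W_-$, the form $\zeta^TR_-\zeta$ has mean $\Tr R_-$ and variance at most $2\varrho\Tr R_-$. So we may assume $\zeta^TR_-\zeta\le(1+\delta)\Tr R_-+\varrho/\delta^2$. Finally, $R_--R_0$ has rank at most one, so $\Tr R_-\le\Tr R_0+\varrho$. Since $\varrho/\delta^2\le C\delta N/\mu$, the claim \eqref{eq:res} follows.

\subsection{The lower bound on the loss ratio}

We use the following inequality. If $B\succeq0$, $\zeta\sim\mathcal N(0,I)$ and $q=\zeta^TB\zeta$, then
\begin{equation}\label{eq:stein}
\big(1+\Tr B-2\norm B\big)\,\E\frac1{1+q}\le1 .
\end{equation}
Indeed, Gaussian integration by parts gives $\E\frac q{1+q}=\Tr B\;\E\frac1{1+q}-2\,\E\frac{\zeta^TB^2\zeta}{(1+q)^2}$, and $\zeta^TB^2\zeta\le\norm Bq$.

Let $\ell=\lceil\theta k\rceil$, and let $\Gamma$ be an independent $\ell\times d$ standard Gaussian matrix. Put $\beta=e^{-\delta}(1+\ell/\mu)$. Since $\omega(A,k+\ell)\ge1+\ell/\mu$, Lemma~\ref{lem:conc}(i) shows that the event
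\[
\mathcal E=\{W+\Gamma^T\Gamma\succeq\beta A\}
\]
has probability at least $1-C\delta^2$. By Markov's inequality, $\Prob(\mathcal E\mid W)\ge1-\delta$ outside an event of probability $C\delta$. Fix $W$ satisfying this and \eqref{eq:res}. We claim that
\begin{equation}\label{eq:cav}
W+uI\succeq\beta A\qquad\text{for }u=(1+C_1\delta^{1/4})\,\ell\mu/N,
\end{equation}
where $C_1$ is a large absolute constant and $\delta_0$ is so small that $C_1\delta^{1/4}\le1$.

Suppose not. Then for some $\beta'\in(z,\beta)$ the matrix $P=W+uI-\beta'A$ is positive semidefinite and has a unit null vector $e$. Let $R=(W+uI-zA)^{-1}$, so that $P\preceq R^{-1}$ and $R\preceq\varrho I$. On $\mathcal E$ we have $P+\Gamma^T\Gamma\succeq uI$. Test this on $e-v'$ with $v'\perp e$, a vector of norm at least one. We get
\begin{equation}\label{eq:ridge}
u\le\min_{v'\perp e}\big\{v'^TR^{-1}v'+\norm{\Gamma e-\Gamma v'}^2\big\}
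=(\Gamma e)^T(I+\Gamma R_\perp\Gamma^T)^{-1}\Gamma e ,
\end{equation}
where $R_\perp=R-Ree^TR/(e^TRe)$ is the inverse of the compression of $R^{-1}$ to $e^\perp$.

Since $R_\perp e=0$, the vector $\Gamma e$ is independent of $\Gamma R_\perp\Gamma^T$. The right side of \eqref{eq:ridge} thus has mean $\ell\,\E[(I+\Gamma R_\perp\Gamma^T)^{-1}]_{11}$. Let $\zeta^T$ be the first row of $\Gamma$ and $\Gamma'$ the remaining rows. By the Schur complement formula, this entry is $1/(1+\zeta^TB\zeta)$, with
\[
B=R_\perp-R_\perp\Gamma'^T(I+\Gamma'R_\perp\Gamma'^T)^{-1}\Gamma'R_\perp .
\]
Here $0\preceq B\preceq R$, and $R-B$ has rank at most $\ell$. Also $R\succeq R_0/(1+u\varrho)$. Hence
\[
1+\Tr B-2\norm B\ge\frac{1+\Tr R_0}{1+u\varrho}-(\ell+2)\varrho\ge(1-C\delta^{1/4})\frac N\mu .
\]
The last step uses \eqref{eq:res}, $u\varrho\le64\delta^{1/4}$ and $(\ell+2)\varrho\le64\delta^{1/4}N/\mu$, so $C$ does not depend on $C_1$.

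The right side of \eqref{eq:ridge} is always nonnegative, and it is at least $u$ on $\mathcal E$. Taking its expectation over $\Gamma$ and using \eqref{eq:stein} gives $(1-\delta)u\le(1+C\delta^{1/4})\ell\mu/N$. For large $C_1$ this is a contradiction, which proves \eqref{eq:cav}.

Testing \eqref{eq:cav} on $v$ gives
\[
(1+C_1\delta^{1/4})\frac\ell\mu\,\rho\ge\beta a-1\ge\frac\ell\mu-C\delta-2|1-a| .
\]
Since $\ell/\mu\ge\theta$, we obtain $\rho\ge1-C\delta^{1/4}-2|1-a|/\theta$. Together with \eqref{eq:up}, this proves (c). \qed

\section{Derivation of the grokking time}\label{app:main}

\subsection{Train accuracy}

\begin{lemma}\label{lem:acc}
Let $N\ge d$ and $N^{-1/4}\le\delta\le1/4$. With probability at least $1-C/N$, every $\epsilon\le\Ltr(0)$ satisfies
\[
(1-\delta)\epsilon/4\le\Ltr(t^*_\tr)\le(1+\delta)\epsilon/4 .
\]
\end{lemma}

\begin{proof}
The data matrix equals $\sqrt N\,U\Str^{1/2}$, where $U$ is a uniformly distributed $N\times d$ isometry independent of $(\Str,D_0)$. Condition on $(\Str,D_0)$. The training residuals divided by $\sqrt{\Ltr}$ form the vector $\sqrt N\,Ue(t)$, where $e(t)=\Str^{1/2}D(t)/\sqrt{\Ltr(t)}$ has norm one.

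As a positive sum of exponentials, $\Ltr$ is log-convex in $t$. In the eigenbasis of $\Str$, each coordinate of $e(t)$ therefore has constant sign and log-concave modulus. Its total variation is at most $2$, so the curve $e(t)$, $t\ge0$, has length at most $2d$. It has a $1/N$-net of at most $CN^2$ unit vectors.

For each point $e$ of the net, $\sqrt N\,Ue$ has the law of $\sqrt N\zeta/\norm\zeta$ with $\zeta\sim\mathcal N(0,I_N)$. Recall that $\Prob(|\zeta_1|\le2)=\Erf(\sqrt2)$. By Hoeffding's inequality and the $\chi^2$ tail bound, the following holds outside probability $Ce^{-c\delta^2N}$. The fraction of coordinates of modulus at most $2+\delta/4$ exceeds $\Erf(\sqrt2)$, and the fraction of modulus at most $2-\delta/4$ is below $\Erf(\sqrt2)$. The union bound costs $CN^2e^{-c\sqrt N}\le C/N$.

Passing from the net to the curve changes each coordinate by at most $N^{-1/2}\le\delta/4$. So, for all $t$ and $\epsilon$, the target accuracy is met if $\Ltr\le(1-\delta)\epsilon/4$ and missed if $\Ltr\ge(1+\delta)\epsilon/4$. The claim follows because $\Ltr$ decreases continuously to zero.
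\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the events of Proposition~\ref{prop:spec} and Lemma~\ref{lem:acc}. Measure time by $\tau=4\eta_0\ns t$, and put $L_0=\ns k/d$. The coordinates $c_j$ of $D_0$ in the eigenbasis of $\Str$ are independent $\mathcal N(0,1/d)$ variables, independent of the data. We have
\[
\norm D^2=\sum_jc_j^2e^{-\tau/y_j},\qquad \Ltr=\ns\sum_jc_j^2y_j^{-1}e^{-\tau/y_j}.
\]
Since $y^{-1}e^{-1/y}\le y$, part (a) and Markov's inequality give $\Ltr|_{\tau=1}\le L_0/\delta$ outside probability $\delta$.

For every $m\ge1$ we have $\Prob(\chi^2_m\le\delta^2m)\le(e\delta^2)^{m/2}\le2\delta$. Apply this to the modes counted in part (b). Since $\sigma_1>\kappa>\ns$ and $\nu_1\ge e^{-\delta}\ns$, we obtain
\begin{equation}\label{eq:floor}
\min\{\Ltr,\Lgen\}\ge e^{-\delta}\ns\norm D^2\ge L_0\exp\big(-CH-e^{3\delta}\tau\big)\qquad\text{for all }\tau\ge0 .
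\end{equation}

Let $r(\tau)=-\frac d{d\tau}\log\Ltr$, which is nonincreasing by log-convexity. For $\tau\ge\tau_0:=H/\delta$,
\begin{equation}\label{eq:rate}
e^{-\delta}\le\frac{\Ltr}{\ns\norm D^2}\le r(\tau)\le\frac{CH+e^{3\delta}\tau}{\tau-1}\le1+C\delta .
\end{equation}
The second inequality is Cauchy--Schwarz. The third bounds $r(\tau)$ by its average over $[1,\tau]$. Part (c) now gives
\begin{equation}\label{eq:ratio}
\Lgen=(\kappa/\ns)^2\,\Ltr\,\big(1+O(\delta^{1/4})\big)\qquad\text{for all }\tau\ge\tau_0 .
\end{equation}

If the constant in \eqref{eq:main} is large enough, \eqref{eq:floor} shows that both losses exceed $\epsilon_\delta$ throughout $[0,\tau_0]$. So for every $\epsilon\le\epsilon_\delta$ both hitting times come after $\tau_0$. We have $\Lgen(t^*_\gen)=\epsilon/4$ by continuity. Then \eqref{eq:ratio} and Lemma~\ref{lem:acc} yield
\[
\log\frac{\Ltr(t^*_\tr)}{\Ltr(t^*_\gen)}=2\log\frac\kappa\ns+O(\delta^{1/4}).
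\]
By \eqref{eq:rate}, the left side equals $4\eta_0\ns\dt\,(1+O(\delta))$. Finally, $\log(\kappa/\ns)\ge\lambda$ by \eqref{eq:range}, and \eqref{eq:main} follows. \qed

\section{Derivation for bounded sample excess}\label{app:window}

We prove Theorem~\ref{thm:window}.

\paragraph{The smallest eigenvalue.}
Write $W=U\diag(w_j)U^T$, with $U$ Haar orthogonal and independent of the $w_j$. Define
\[
K_d=\diag(dw_j)^{-1/2}\,\Big(\frac db\,U^T\Sigma^{-1}U\Big)\,\diag(dw_j)^{-1/2}.
\]
The matrices $\Str^{-1}$ and $NbK_d$ have the same eigenvalues, so $\nu_1=1/(Nb\norm{K_d})$. Let $K_d^{\le m}$ be the leading $m\times m$ block of $K_d$, and $K_d^{>m}$ the complementary diagonal block.

The first $m$ columns of $\sqrt d\,U$ can be realized as $G(G^TG/d)^{-1/2}$, where $G=(g_{ij})$ is $d\times m$ with rows $g_i^T$. Here $G^TG/d\to I$. Since $1/(b\sigma_i)\le1/i$, the convergence in \eqref{eq:alpha} holds in $\ell^2$. Hence, in $L^2$,
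\[
\frac1bG^T\Sigma^{-1}G=I+\sum_{i\le d}\frac{g_ig_i^T-I}{b\sigma_i}\ \longrightarrow\ \alpha_0I+\sum_{i\ge1}\alpha_ig_ig_i^T .
\]
With \eqref{eq:rr}, this gives $K_d^{\le m}\Rightarrow K^{(m)}$ for every $m$.

Let $W'$ be obtained by adding $m\ge2$ independent rows to $Z$. Interlacing gives $\sum_{j>m}1/w_j\le\Tr W'^{-1}$, and the latter has mean $d/(k+m-1)$. Each diagonal entry of $(d/b)U^T\Sigma^{-1}U$ has mean one. Since $K_d\succeq0$, we conclude that
\begin{equation}\label{eq:tail}
\E\Tr K_d^{>m}\le\frac1{k+m-1},\qquad
\norm{K_d^{\le m}}\le\norm{K_d}\le\norm{K_d^{\le m}}+\Tr K_d^{>m}.
\end{equation}
It follows that $\Tr K_d$ is tight, that $\Xi_{k,\alpha}$ is almost surely finite, and that $\norm{K_d}\Rightarrow\Xi_{k,\alpha}\ge K^{(1)}>0$.

\paragraph{The loss ratio.}
Consider any $D\neq0$ with $\Ltr\le2\nu_1\norm D^2$. Scale it so that $e=\diag(w_j)^{1/2}U^T\Sigma^{1/2}D$ is a unit vector. Then
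\[
e^TK_de\ge\norm{K_d}/2,\qquad \Lgen/\Ltr=N\sum_je_j^2/w_j .
\]
By \eqref{eq:tail}, the event $\norm{K_d^{>m}}\le\norm{K_d}/16$ has probability as close to one as we wish when $m$, and then $d$, is large. On this event, the triangle inequality for $\norm{K_d^{1/2}e}$ gives $\sum_{j\le m}e_j^2\ge(2^{-1/2}-\frac14)^2\ge\frac15$. So the ratio lies between $N/(5w_m)$ and $N/w_1$. By \eqref{eq:rr}, uniformly over such $D$,
\begin{equation}\label{eq:logN}
\log(\Lgen/\Ltr)=2\log N+O_{\Prob}(1).
\end{equation}

\paragraph{The delay.}
Now measure time by $\tau=4\eta_0\nu_1t$. Since $\sum_j\nu_1/\nu_j=\Tr K_d/\norm{K_d}=O_{\Prob}(1)$, we get $\Ltr|_{\tau=1}=O_{\Prob}(\nu_1/d)$ as in Appendix~\ref{app:main}. With probability tending to one, $\sigma_1\ge1/b\ge\nu_1$. Both losses are then at least $\nu_1c_1^2e^{-\tau}$ for all $\tau$, where $dc_1^2\sim\chi_1^2$.

The assumption on $\epsilon$ gives $\epsilon=o_{\Prob}(\nu_1/d)$. So both hitting times tend to infinity in probability on this time scale. As in \eqref{eq:rate}, for all $\tau>1$,
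\[
1\le\frac{\Ltr}{\nu_1\norm D^2}\le-\frac d{d\tau}\log\Ltr\le\frac{\tau+O_{\Prob}(1)}{\tau-1}.
\]
The decay rate between the two hitting times is therefore $1+o_{\Prob}(1)$, and \eqref{eq:logN} applies at $t^*_\gen$. Using Lemma~\ref{lem:acc} with $\delta=N^{-1/4}$, we get $4\eta_0\nu_1\dt=(2+o_{\Prob}(1))\log N$. Substituting $\nu_1=1/(Nb\norm{K_d})$ proves the convergence.

\paragraph{Properties of the limit.}
Chen and Dongarra~\cite{cd} proved that, for $d\ge2$ and $x\ge k+1$,
\[
\Prob\Big(\sqrt{w_d/w_1}>\frac{xN}{k+1}\Big)>\frac1{\sqrt{2\pi}}\Big(\frac cx\Big)^{k+1}.
\]
Since $\Prob(w_d\le9N)\to1$, the variable $\Lambda_1$ takes arbitrarily small values with positive probability. The numerator of $K^{(1)}$ is positive and independent of $\Lambda_1$. So $\Xi_{k,\alpha}\ge K^{(1)}$ has unbounded support.

For $k=1$, the density of $M=N\Str$ is proportional to $e^{-\Tr(\Sigma^{-1}M)/2}$ on the positive cone. Translating by $xI$ gives the classical identity $\Prob(N\nu_1>x)=e^{-xb/2}$. Hence $\Prob(\norm{K_d}\le x)=e^{-1/(2x)}$ for every $d$ and $\Sigma$. \qed

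\section{Derivation for arbitrary thresholds}\label{app:eps}

We prove Theorem~\ref{thm:eps}. Here $\ns=\kappa^2$, $d\kappa\sim k/2$, and eventually $n_\delta=k$. Both losses are decreasing. Let $\tau_\tr$ and $\tau_\gen$ be the hitting times on the scale $\tau=4\eta_0\kappa^2t$. By passing to subsequences, we may assume that $\epsilon/\kappa$ converges in $[0,\infty]$.

\paragraph{Case $\epsilon/\kappa\to0$.}
If $\epsilon\le\kappa^4$, the claim follows from Corollary~\ref{cor:iff}(i). Otherwise $J=\log(\kappa/\epsilon)$ tends to infinity and is at most $3\log(1/\kappa)$.

Fix $\delta$. In Appendix~\ref{app:main} we now have $L_0\sim2\kappa^3$, while $H$ and $\tau_0$ depend only on $\delta$. Use \eqref{eq:floor}--\eqref{eq:ratio} and the bound on $\Ltr|_{\tau=1}$. With probability at least $1-C\delta$, both $\log(\Ltr/\kappa^3)$ and $\log(\Lgen/\kappa)$ equal $-(1+O(\delta))\tau+O_\delta(1)$ for all $\tau\ge\tau_0$. Hence
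\[
\tau_\gen=(1+O(\delta))J+O_\delta(1),\qquad
\tau_\tr=(1+O(\delta))\big(J-2\log\tfrac1\kappa\big)_++O_\delta(1).
\]
Their difference is $(1+O(\delta)+o(1))\min\{J,2\log(1/\kappa)\}$. Since $\psi^{-1}(\epsilon/(4\kappa))\sim J$, it remains to let $\delta\to0$.

\paragraph{Case $\epsilon/\kappa\to a\in(0,\infty)$.}
We have $\Ltr\le\kappa^2\norm{D_0}^2/\tau$. By Lemma~\ref{lem:acc}, $\tau_\tr=O_{\Prob}(\kappa^2/\epsilon)=o_{\Prob}(\kappa^2/\epsilon^2)$. This is negligible both here and in the next case.

With $A=N\kappa^2I$, equation \eqref{eq:gen} gives $g(k-g)=zN\kappa^2(d+g)$ and $g\le k/2$. Hence, for $0\le z<1$,
\[
\frac{2g(z)}k\ \to\ 1-\sqrt{1-z}=\sum_{p\ge1}\frac{z^p}\pi\int_1^\infty x^{-p}\frac{\sqrt{x-1}}x\,dx .
\]
The functions $2g/k$ are bounded by one on the unit disc, so their coefficients $2f_p/k$ converge as well. By Lemma~\ref{lem:conc}, $2s_p/k$ has the same limit in probability, and all $y_j$ lie in $[0,2]$ with probability tending to one. Approximating $y^{-1}e^{-\tau/y}$ uniformly on $[0,2]$ by polynomials gives
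\begin{equation}\label{eq:prof}
\frac1{d\kappa}\sum_je^{-\tau/y_j}\to\psi(\tau)\qquad\text{in probability, for each }\tau>0 .
\end{equation}
By monotonicity this convergence is locally uniform in $\tau$.

Given the data, $\Lgen$ has mean $\bar{\mathcal L}=d^{-1}\sum_je^{-\tau/y_j}$ and variance at most $2\bar{\mathcal L}/d$. Since $d\kappa\to\infty$, we get $\Lgen/\kappa\to\psi(\tau)$. So $\tau_\gen\to\psi^{-1}(a/4)$ in probability.

\paragraph{Case $\epsilon/\kappa\to\infty$.}
Fix $s>0$ and take $\tau=s\kappa^2/\epsilon^2$, so that $\bar{\mathcal L}=d^{-1}\Tr e^{-sW/(N\epsilon^2)}$. Fix a small $\gamma>0$, and add independent rows to $Z$ until the excess is $k'=\lceil2\gamma\epsilon d\rceil$, which is eventually larger than $k$. By interlacing, this changes $\bar{\mathcal L}$ by at most $k'/d\le3\gamma\epsilon$.

The enlarged sample has $\kappa'\sim\gamma\epsilon$. Applying \eqref{eq:prof} to it gives
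\[
\bar{\mathcal L}/\epsilon=\gamma\,\psi(s\gamma^2)+O(\gamma)+o_{\Prob}(1).
\]
Letting $\gamma\to0$ shows that $\bar{\mathcal L}/\epsilon\to(\pi s)^{-1/2}$ in probability. Since $d\epsilon\to\infty$, the same holds for $\Lgen/\epsilon$. This limit equals $1/4$ at $s=16/\pi$. Therefore
\[
\tau_\gen=(1+o_{\Prob}(1))\frac{16\kappa^2}{\pi\epsilon^2}=(1+o_{\Prob}(1))\,\psi^{-1}\Big(\frac\epsilon{4\kappa}\Big),
\]
which completes the proof. \qed

\end{document}
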